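# The Price of Searching for s-Admissible Backdoor Sets: Sample Size Bounds for Transportability without Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lelova, Cooper and Triantafillou transport causal effects without a causal graph by searching for a covariate set on which a source trial agrees with target observational data. Under random parameters, exact agreement by accident has probability zero. We show that the search itself can make approximate agreement unavoidable, and we determine the sample size needed to overcome this.

We study binary networks with in-degree at most three, any number of hidden variables, and bounded covariate shift. When the treatment mechanism is randomly perturbed by a constant amount, the worst-case sample size for searching $d$ covariates is $\Theta(4^d)$. The lower bound holds for every method, at constant accuracy, and for each dataset however large the other is. When every table entry is perturbed by a constant amount, we construct $M=2^{\Theta(d/\log d)}$ candidate sets such that checking any one takes $O(1)$ samples, while searching the list takes $\Theta(M^2)$. An exponential bound also holds, at accuracy of order $d^{-1/2}$, in an additive risk model with independent uniform outcome coefficients.

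## 1 Introduction

A trial from another population may suffer from transportability bias, and observational data from the target population may suffer from confounding. If the two sources agree given some covariates, then either both biases are absent or they cancel. Lelova et al. (2025) exclude cancellation through an assumption they call sABS-faithfulness. Agreement then identifies an *s-admissible backdoor set* (sABS), for which both sources are unbiased. For discrete data, they prove that the posterior probability that a fixed set is an sABS converges to the correct value. They search for such a set greedily within the Markov boundary of the outcome.

*We ask how far this asymptotic guarantee can be strengthened to a finite-sample one, by any method.* With adversarial parameters no sample size suffices, because the biases can be tuned to nearly cancel. We therefore draw the parameters at random, so that a cancellation really is an accident.

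One might expect a search over $M$ sets to cost a factor $\log M$, as in ordinary feature selection. Here, however, a set is selected when a discrepancy goes *undetected*. With $N$ samples, a random discrepancy can escape detection with probability of order $N^{-1/2}$. We show that these probabilities can add up over exponentially many sets. Our contributions are the following:

- For binary networks with in-degree three, bounded covariate shift and a randomly perturbed treatment mechanism, $\Theta(4^d)$ samples are necessary and sufficient in the worst case (Theorems 1 and 2).
- Perturbing every mechanism does not remove the problem. We construct networks with many hidden variables where one candidate set costs $O(1)$ samples, and a list of $M=2^{\Theta(d/\log d)}$ candidates costs $\Theta(M^2)$ (Theorem 3).
- In an additive model with at most $d+1$ hidden variables and random outcome coefficients, accuracy $c/\sqrt d$ requires $\Omega(d\,4^d)$ samples (Theorem 4).

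Section 2 defines the problem and Section 3 gives two examples. Section 4 states the results and Section 5 discusses earlier work. Proofs are in the Supplementary.

## 2 Preliminaries

**Selection diagrams.** A diagram $\mathcal D$ is a DAG over a treatment $X$, an outcome $Y$, covariates $\mathbf O=\{W_1,\dots,W_d\}$, finitely many hidden variables, and a root $S$. The root indicates the source ($s$) or the target ($s^*$), and its children are the variables whose mechanisms may differ (Pearl and Bareinboim, 2011). All variables are binary, $Y$ has no children, and no covariate descends from $X$. We write $P$ and $P^*$ for source and target probabilities.

**Data.** The trial $D_e$ has $N_e\ge1$ independent samples of $(\mathbf O,X,Y)$ from the source, with $X$ assigned by a fair coin. The observational dataset $D_o^*$ has $N_o\ge1$ independent samples from the target. The estimand is
$$\psi=P^*(Y=1\mid do(X=1)).$$

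**s-Admissible backdoor sets.** Let $\mathcal D_{\underline X}$ and $\mathcal D_{\overline X}$ be $\mathcal D$ without the edges out of $X$ and into $X$, respectively. A set $\mathbf Z\subseteq\mathbf O$ is an sABS if it d-separates (i) $Y$ from $X$ in $\mathcal D_{\underline X}$, and (ii) $Y$ from $S$ in $\mathcal D_{\overline X}$. By Proposition 1 of Lelova et al. (2025), every sABS satisfies
$$P(Y\mid do(X),\mathbf Z)=P^*(Y\mid X,\mathbf Z).\tag{1}$$

**Random parameters.** A *random model* is a diagram with a distribution over its conditional probability tables. Fix $\eta=1/200$.

**Definition 1 (Smoothed network).** A *smoothed network* is a random model in which each node has at most three parents, and the table entries are drawn independently and uniformly from given subintervals of $(0,1)$ of positive length.

- It is *treatment-smoothed* if the intervals for $X$ have length at least $\eta$.
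- It is *fully smoothed* if all intervals have length at least $\eta$.
- It has *overlap* if $P^*(\mathbf o)\le 2P(\mathbf o)$ for all $\mathbf o$ and all table values.

Smoothed networks satisfy the assumptions of Lelova et al. with probability one.

**Proposition 1.** *In a smoothed network, almost surely, the distribution is strictly positive and faithful to $\mathcal D$, and Eq. 1 holds only for sets that are sABSs.*

**Methods.** A *method* is any rule, possibly randomized, that maps the two datasets to a number or to NaN. For example, `FindsABS` becomes a method when its $\mathbf Z$-specific estimate is averaged over the target covariates. A method *errs* if it returns a number farther than $\delta$ from $\psi$.

**Definition 2 (Reliability).** A method is *$\delta$-reliable* on a family of random models if:

1. in every member, it errs with probability at most $0.1$;
2. in every member that has an sABS, it returns NaN with probability at most $0.1$.

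Probabilities are over both the tables and the data. The method may know the family, but not the member. We say *reliable* when $\delta=0.04$.

## 3 Motivating Examples

**Example 1 (Causes and proxies).** Code the target as $S=1$ and the source as $S=-1$. Let $W_i\in\{-1,1\}$, and let $H$ and the $U_i$ be independent hidden fair signs. An unknown set $A\subseteq\{1,\dots,d\}$ determines the role of each covariate:

- If $i\in A$, then $W_i$ is a cause of $Y$. We set $E[W_i\mid S]=S/3$ and $V_i=W_i$.
- If $i\notin A$, then $W_i$ is a proxy, with $S\to W_i\leftarrow U_i\to Y$. We set $E[W_i\mid S,U_i]=S/3+4U_i/9$ and $V_i=2U_i$.

The treatment and outcome take values in $\{0,1\}$ and follow
$$P^*(X=1\mid H)=\tfrac12+\tfrac H4,\qquad P(Y=1\mid X,\mathbf V,H,S)=\tfrac12+X\Big(a+\sum_i b_iV_i+2\gamma H\Big).\tag{2}$$
If $\gamma=0$, we omit the edge $H\to Y$, and the causes form an sABS. Otherwise no sABS exists.

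For a proxy, Bayes' rule gives $E[V_i\mid W_i,S]=W_i-S/3$. Hence, in every stratum of a set $\mathbf Z$, the observational risk under treatment exceeds the trial risk by
$$\gamma+\tfrac23\Big(\sum_{i\in A}b_i-\sum_{W_i\in\mathbf Z}b_i\Big).$$
Searching for agreement is thus a subset sum problem. With random coefficients and $\gamma\ne0$, there is almost surely no exact solution. But there are $2^d$ subset sums, and one of them can come exponentially close.

**Example 2 (Patient types).** Each patient has at most one of $d$ conditions, and $W_i$ records condition $i$. Every condition is half as common in the target as in the source. Only treated patients with no condition can have $Y=1$. Let $b$ and $t$ be the overall risks of the treated in the trial and in the observational data.

If the conditions in $\mathbf Z$ have total source prevalence $u$, then Eq. 1 reduces to the single equation
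$$\frac b{1-u}=\frac t{1-u/2}.$$
With prevalences proportional to $1,2,4,\dots$, the value $u$ runs through a grid of $2^d$ points. Confounding can then move $t$ anywhere in an interval, and some set will still almost agree.

Both examples use exactly specified covariate mechanisms. The main work below is to preserve this behavior when all mechanisms are perturbed.

## 4 Results

### 4.1 A sufficient sample size

A *candidate* is a function $\phi$ of the covariates, such as the restriction to a set $\mathbf Z$. Define
$$m(v)=P(Y=1\mid do(X=1),\phi=v),\qquad \tau=E^*[m(\phi)],\qquad \Delta=E^*[X(Y-m(\phi))].$$
Here $\tau$ is the transported risk and $\Delta$ measures disagreement. Eq. 1 gives $\Delta=0$ for an sABS.

**Algorithm 1.** The input is a list $\phi_1,\dots,\phi_M$. Set $\delta=0.04$ and $\varepsilon=\delta\eta/(1000M)$.

1. Estimate $m_j(v)$ by the mean outcome of the treated trial units with $\phi_j=v$, or by $0$ if there are none.
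2. Average over $D_o^*$ to obtain the plug-in estimates $\hat\tau_j$ and $\hat\Delta_j$.
3. Return $\hat\tau_j$ for the first $j$ with $|\hat\Delta_j|\le\varepsilon$. Return NaN if there is no such $j$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose each candidate takes at most $K$ values and $\min(N_e,N_o)\ge C(M^2+MK)$. In every treatment-smoothed network with overlap, Algorithm 1 errs with probability at most $0.1$. If some candidate has $|\Delta|\le\varepsilon/2$ for all table values, it returns NaN with probability at most $0.1$.*

Taking all subsets as candidates gives $M=K=2^d$, so $O(4^d)$ samples suffice for reliability. A set specified in advance needs only $O(2^{|\mathbf Z|})$ samples.

### 4.2 Lower bounds

The square in Theorem 1 cannot be avoided.

**Theorem 2.** *Let $d\ge4$ and $\min(N_e,N_o)\le4^d$. No method is reliable on the treatment-smoothed networks with overlap and $d$ covariates.*

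In particular, no amount of observational data makes up for a small trial.

The networks behind Theorem 2 have narrow intervals for most tables. The next theorem removes this feature. It also separates the cost of searching from the cost of having many strata.

**Theorem 3.** *For all large $d$, there are a list $\mathcal Z$ of $M=2^{\Theta(d/\log d)}$ covariate sets and a family $\mathcal F$ of fully smoothed networks with overlap and $d$ covariates, with the following properties. Each member has either no sABS or exactly one, which lies in $\mathcal Z$. For an absolute constant $C'$:*

*(a) No method is reliable on $\mathcal F$ if $\min(N_e,N_o)\le M^2$ and $N_e+N_o\le M^{10}$.*

*(b) Some method is reliable on $\mathcal F$ if $\min(N_e,N_o)\ge C'M^2$.*

*(c) For each $\mathbf Z\in\mathcal Z$, some method using $C'$ samples from each dataset is reliable on the members whose sABS, if they have one, is $\mathbf Z$.*

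*(d) Some member has no sABS and yet, at every value of its tables, both of its observed distributions lie within total variation $1/M$ of those of a network that has an sABS and whose $\psi$ differs by more than $0.08$.*

Part (d) shows that misleading agreement need not be an accident of the parameters. It occurs throughout a box of constant side length in the full parameter space. A perturbation only changes which set appears to be an sABS.

The construction has three steps:

1. Trees of noisy majority gates reduce all perturbations of the covariate and outcome mechanisms, up to a negligible error, to a single random channel on each of these variables.
2. An error-correcting code protects the patient types of Example 2 from these channels.
3. A number system with doubly exponential radices represents $2^n$ prevalences using $O(n\log n)$ covariates.

These networks have very many hidden variables. Our last theorem shows that an exponential cost also arises in the simple model of Example 1. Let $\omega=1/(16d)$, and draw $a\sim\mathrm{Unif}[-\frac18,\frac18]$ and $b_i\sim\mathrm{Unif}[-\omega,\omega]$ independently. For each $A$, the family $\mathcal A(\gamma_0)$ has one member with $\gamma=0$ and one with an independent $\gamma\sim\mathrm{Unif}[\gamma_0,2\gamma_0]$.

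**Theorem 4.** *There are constants $c_1,c_2>0$ such that, for all large $d$ and $\gamma_0=c_1/\sqrt d$, no method is $(\gamma_0/3)$-reliable on $\mathcal A(\gamma_0)$ if $\min(N_e,N_o)\le c_2\,d\,4^d$.*

## 5 Related Work

To our knowledge, these are the first matching sample size bounds for the search for an sABS.

**Combining trials and observational data.** Triantafillou and Cooper (2021) score adjustment sets against experimental data. Lelova et al. (2025) introduce the problem studied here, including the option to return NaN. Hussain et al. (2023) and De Bartolomeis et al. (2024) test agreement for given covariates. Our bounds concern covariates that are chosen because they produce agreement.

**Faithfulness.** Meek (1995) shows that unfaithful tables have measure zero. Robins et al. (2003) show that faithfulness does not give uniform consistency, using parameters that approach a cancellation. Uhler et al. (2013) are closest in spirit to our work. They show that nearly unfaithful Gaussian distributions can occupy a large volume, which limits algorithms based on partial correlations. Our bounds apply to every method and concern errors in the causal effect itself. Theorem 3(c) shows that, in our construction, the search is the sole source of the difficulty.

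**Invariant prediction.** Gu et al. (2025) prove that deciding whether a nontrivial invariant linear predictor exists is NP-hard. Our bounds hold with unlimited computation. Goddard et al. (2022) bound the error probability of recovering the invariant set in linear models. We ask only for the effect, so recovery of the set is not required.

**Techniques.** The perturbation model follows smoothed analysis (Spielman and Teng, 2004). Reliable computation with noisy majority gates is due to von Neumann (1956). The exponential density of random subset sums is classical (Karmarkar et al., 1986; Lueker, 1998). The plug-in bound in Step 1 of Theorem 1 is a two-population version of a bound of Zeng et al. (2024).

## 6 Conclusions

Random parameters make exact cancellation improbable, but they do not protect a search from approximate cancellation. For treatment-smoothed networks with overlap, the worst-case sample size is $\Theta(4^d)$. Shrinking the search space, as the Markov boundary theorem of Lelova et al. does, therefore has statistical value: each covariate excluded in advance divides this bound by four. A better score or search strategy cannot improve its order.

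These results are worst-case over diagrams, and particular diagrams may be much easier. We leave open whether $d/\log d$ in Theorem 3 can be replaced by $d$.

---

# Supplementary Materials

## A Proof of Proposition 1

Positivity is immediate. To give $S$ a distribution, draw its marginal uniformly from $(0,1)$. For any DAG on discrete variables, Lebesgue almost all tables are faithful (Meek, 1995), which proves faithfulness.

After clearing denominators, Eq. 1 is a system of polynomial equations in the tables. If $\mathbf Z$ is not an sABS, it therefore suffices to find one choice of positive tables violating Eq. 1. This choice need not lie in the given intervals.

**Case 1: (ii) fails.** Take a path from $S$ to $Y$ that is open given $\mathbf Z$ in $\mathcal D_{\overline X}$. It avoids $X$. Otherwise, following it from $X$ toward the root $S$, we would meet a collider that descends from $X$, and this collider has no descendant in $\mathbf Z$. So the path stays open given $\mathbf Z\cup\{X\}$. Choose tables that are Markov and faithful to $\mathcal D_{\overline X}$. Eq. 1 then says $Y\perp S\mid X,\mathbf Z$, which is false.

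**Case 2: (ii) holds and (i) fails.** An open path from $X$ to $Y$ in $\mathcal D_{\underline X}$ avoids $S$, since its part from $S$ to $Y$ would contradict (ii). Delete all edges out of $S$ and $X$, and choose tables that are Markov and faithful to the resulting graph. Eq. 1 then says $Y\perp X\mid\mathbf Z$, which is false. ∎

## B Proof of Theorem 1

Let $N=\min(N_e,N_o)$ and fix a candidate $\phi$.

**Step 1: Estimation error.** We show that, for all tables, $\hat\tau$ and $\hat\Delta$ have mean squared error at most
$$\rho^2=5/N+4K^2/N^2.$$
Given the trial, averaging over $D_o^*$ contributes variance at most $1/N$. Up to sign, the remaining error is $\sum_v a_v(\hat m(v)-m(v))$, where $a_v$ is $P^*(\phi=v)$ or $P^*(\phi=v,X=1)$. Put $p_v=P(\phi=v)$. Then $a_v\le2p_v$ and $\sum_v a_v\le1$.

Let $n_v\sim\mathrm{Bin}(N_e,p_v/2)$ count the treated trial units in cell $v$. Given these counts, the variance of the sum is at most $\sum_v a_v^2/(2(n_v+1))$. Since $E[1/(n_v+1)]\le2/(Np_v)$, its expectation is at most $2/N$.

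The conditional bias is at most $\sum_v a_v1\{n_v=0\}$ in absolute value. Its second moment is at most
$$\sum_v a_v^2e^{-Np_v/2}+\Big(\sum_v a_ve^{-Np_v/2}\Big)^2\le\frac2N+\frac{4K^2}{N^2},$$
because $a_ve^{-Np_v/2}\le2/N$. Adding the three contributions gives $\rho^2$.

**Step 2: A biased candidate rarely agrees.** Fix all tables except that of $X$. This fixes $m$, $\tau$ and $\psi$. For each of the at most eight configurations $w$ of the parents of $X$, let $g_w$ be the table entry for $X=1$, and let
$$e_w=E^*\big[1\{\mathrm{pa}(X)=w\}(Y-m(\phi))\mid do(X=1)\big].$$
The $e_w$ do not depend on $g$. The truncated factorization gives
$$\Delta=\sum_w g_we_w,\qquad \psi-\tau=\sum_w e_w.$$
Suppose $|\psi-\tau|>\delta/2$. Then some $|e_w|>\delta/16$, so $\Delta$ has a density bounded by $16/(\delta\eta)$. Step 1 and Markov's inequality give
$$\Pr(|\hat\Delta|\le\varepsilon)\le\frac{16}{\delta\eta}\Big(2\varepsilon+2\int_0^\infty\min\{1,\rho^2/x^2\}\,dx\Big)=\frac{16(2\varepsilon+4\rho)}{\delta\eta}.$$

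**Step 3: Union bound.** Choose $C$ so that $\rho\le\varepsilon/7$. The algorithm errs only if a biased candidate is accepted or some $|\hat\tau_j-\tau_j|>\delta/2$. This has probability at most
$$M\Big(\frac{48\varepsilon}{\delta\eta}+\frac{4\rho^2}{\delta^2}\Big)<0.1.$$
A candidate with $|\Delta|\le\varepsilon/2$ is rejected with probability at most $4\rho^2/\varepsilon^2<0.1$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Computing with perturbed tables

Fix $0<\sigma\le1/200$. A *gate* is a node with at most three parents and an assigned Boolean function. For each parent configuration, its probability of deviating from that function is drawn from $[\sigma,2\sigma]$.

**Lemma 1.** *For every Boolean function $f$ and every $h\ge1$, there is a tree of gates, whose top $h$ levels form a complete ternary tree of majority gates, such that for all table values and all inputs $x$,*
$$|\Pr(\text{output}=1\mid x)-c(f(x))|\le2^{-h}.$$
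*Here $c(y)$ is the probability that the top $h$ levels output $1$ when all their inputs equal $y$. Both $c(0)$ and $1-c(1)$ lie in $[\sigma,4\sigma]$.*

We call $c$ the *channel* of the tree. Its distribution depends on $h$ and $\sigma$, but not on $f$.

*Proof.* Write $f$ as a formula of two-input gates. Working upward, replace each subformula by a majority gate applied to three disjoint copies of it. If the inputs of a gate are each wrong with probability at most $4\sigma$, the gate is wrong with probability at most $10\sigma$. The majority is then wrong with probability at most $3(10\sigma)^2+2\sigma\le4\sigma$. By induction, the formula computes $f(x)$ with error at most $4\sigma$.

Feed $3^h$ disjoint copies of this formula into the top tree. Given $x$, disjoint subtrees are independent. The error probability of a top gate is a multilinear function of the error probabilities of its three inputs. This function depends only on the gate's table and on $f(x)$, and it maps $[0,4\sigma]^3$ into $[\sigma,4\sigma]$.

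When two inputs are correct, the third changes the error probability by at most $\sigma$. So each partial derivative has absolute value at most $\sigma+8\sigma$. Compare the actual errors with those obtained when all $3^h$ inputs are correct. Each level multiplies the largest difference by at most $27\sigma<1/2$. ∎

We describe networks by *programs*. A program uses independent finite-valued *seeds*. It assigns to each covariate and to $Y$ an *ideal value*, which is a function of specified inputs. The observed value is the ideal value passed through that variable's channel.

To implement a program, use one tree from Lemma 1 for each of these $d+1$ variables, with all gates but the output hidden. Write each formula so that it reads every specified input.

Implement each seed by its own group of hidden roots, with probabilities drawn from $[\frac12,\frac12+\sigma]$. The parity of $L$ such roots is within $(2\sigma)^L$ of a fair bit. Hence a function of enough roots approximates any finite distribution, uniformly over the table values.

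Let $\xi$ be $(d+1)2^{-h}$ plus the total variation errors of the seeds. For all table values, the network and its program differ by at most $\xi$ in total variation, in each domain and under each intervention on $X$. We can make $\xi$ as small as we like, and we use the same $h$ in all networks.

### C.2 Designs

A *$(k,\zeta)$-design* consists of a finite set $R$ of types, masses $p_r>0$ summing to $1/2$, supports $A_r\subseteq\mathbf O$, and a list $\mathcal Z$ of covariate sets. Say that $\mathbf Z$ *sees* $r$ if $A_r\cap\mathbf Z\ne\emptyset$, and let $u(\mathbf Z)$ be the total mass of the types it sees. We require:

1. If $\mathbf Z\in\mathcal Z$ sees $r$, then $|A_r\cap\mathbf Z|\ge k$.
2. Every point of $[\frac14,\frac12]$ is within $\zeta$ of $u(\mathbf Z)$ for some $\mathbf Z\in\mathcal Z$.

**Lemma 2.** *Take a $(k,\zeta)$-design with $\zeta\le1/60$, and let $\beta=|R|(4\sqrt\sigma)^k$. Suppose $\bar N\ge2$ and $\bar N\beta\le1/2000$. There is a family of treatment-smoothed networks with overlap, with all intervals of length at least $\sigma$, on which no method is reliable if*
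$$\min(N_e,N_o)\le\frac1{4\zeta^2}\quad\text{and}\quad N_e+N_o\le\bar N.$$

*Proof.* Choose $\xi\le\sigma^d/6$ such that $\bar N(\beta+2\xi)\le0.001$.

**Common structure.** Each patient has a type $T\in R\cup\{0\}$. Type $r\in R$ has probability $p_r$ in the source and $p_r/2$ in the target. So type $0$ has probability $1/2$ in the source and $3/4$ in the target. The ideal value of $W_i$ is $1\{W_i\in A_T\}$, with $A_0=\emptyset$.

In every program, $P^*(\mathbf o)\le\frac32P(\mathbf o)$ and $P(\mathbf o)\ge\sigma^d$. By the choice of $\xi$, the networks have overlap.

The only parent of $X$ is a hidden root $H\in\{0,1\}$, with
$$P(H=1)\in[0.5,0.505],\quad P^*(X=1\mid H=0)\in[0.25,0.255],\quad P^*(X=1\mid H=1)\in[0.75,0.755].$$
Let $q=P^*(H=1\mid X=1)$. Bayes' rule gives $|q-\frac34|\le0.005$, and so $q-P(H=1)\ge0.24$.

We compare all networks with a reference pair of observed laws, $\mathcal L(b,t)$. In it, $T$ is independent of $X$, and the ideal outcome is $XF$ for a bit $F$ that vanishes unless $T=0$. The probability of $F=1$ given $X=1$ is $b$ in the trial and $t$ in the target. Given the channels and the tables of $H$ and $X$, this determines both laws. Let $I=[\frac7{18},\frac12]$.

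**Confounded networks.** For $\theta\in I$, draw $T$ from $S$ and a seed. If $T=0$, use another seed to set $F=1$ with probability $2/3$ in the source, and with probability $\frac43(\theta+0.4(H-\frac34))$ in the target. Otherwise set $F=0$. The ideal outcome is $XF$.

There is no sABS, because the path $X\leftarrow H\to\dots\to Y$ passes only through hidden nodes. The observed laws are within $\xi$ of $\mathcal L(\frac13,t)$, where
$$t=\theta+0.4(q-\tfrac34),\qquad P^*(F=1)=t-0.4\big(q-P(H=1)\big)\le t-0.096.\tag{S1}$$

**Networks with an sABS.** Fix $\mathbf Z\in\mathcal Z$ and put $u=u(\mathbf Z)$. Define the flag $\phi_{\mathbf Z}$ to be $1$ if, for some type $r$ seen by $\mathbf Z$, at least half of the observed covariates in $A_r\cap\mathbf Z$ equal $1$. Otherwise it is $0$.

Among $j\ge k$ covariates, the channels flip at least half with probability at most $2^j(4\sigma)^{j/2}\le(4\sqrt\sigma)^k$. Hence $\phi_{\mathbf Z}=1\{\mathbf Z\text{ sees }T\}$ except with probability at most $\beta$.

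Take $\pi\in[0,1]$ with $\pi(1-u)\le\frac12$ and $\pi(1-u/2)\le\frac34$. The program has three stages:

1. From $S$ and seed 1, decide whether $\mathbf Z$ sees $T$, and if so draw $T$. This determines the ideal values of the covariates in $\mathbf Z$.
2. From seed 2, draw $B\sim\mathrm{Bernoulli}(\pi)$. The ideal outcome is $XB(1-\phi_{\mathbf Z})$. Its inputs are $X$, seed 2 and the observed values of $\mathbf Z$.
3. If $T$ is unseen and $B=1$, set $T=0$. If it is unseen and $B=0$, draw it from $S$ and seed 3 so that $T$ has the required law in each domain. The two bounds on $\pi$ make this possible. The covariates outside $\mathbf Z$ have inputs $S$ and all three seeds.

We check that $\mathbf Z$ is an sABS. Any path from $Y$ to $X$ or $S$ that is open given $\mathbf Z$ lies among the ancestors of $\{X,Y,S\}\cup\mathbf Z$. This excludes the trees of the covariates outside $\mathbf Z$.

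Let $\mathcal Y$ consist of the tree of $Y$ and the roots of seed 2. Within this ancestral set in $\mathcal D_{\underline X}$, every edge joining $\mathcal Y$ to the rest of the graph points from $\mathbf Z$ into $\mathcal Y$. So every path leaving $\mathcal Y$ meets a non-collider in $\mathbf Z$. The same holds in $\mathcal D_{\overline X}$ after adding $X$ to $\mathcal Y$. This proves (i) and (ii).

No other set is an sABS. Omitting $W\in\mathbf Z$ opens a directed path from $S$ through $W$ to $Y$. Including $W\notin\mathbf Z$ opens a path from $S$ to $Y$ through the collider $W$ and seed 2.

With $F=B\cdot1\{T\text{ unseen}\}$, the observed laws are within $\beta+\xi$ of
$$\mathcal L\big(\pi(1-u),\ \pi(1-u/2)\big),\qquad\text{and}\qquad P^*(F=1)=\pi(1-u/2).\tag{S2}$$
Our family consists of all networks of these two kinds.

**Matching the two kinds.** The function $\Lambda(u)=(1-u/2)/(1-u)$ is at least $1$ and is $2$-Lipschitz on $[0,\frac12]$. It maps $[\frac14,\frac12]$ onto $[\frac76,\frac32]$. So for each $t\in I$, some $\mathbf Z\in\mathcal Z$ has $|\Lambda(u)-3t|\le2\zeta$. Choose $\pi$ to match the larger dataset:

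- If $N_e\le N_o$, take $\pi=t/(1-u/2)$. Eq. S2 gives $\mathcal L(b,t)$ with $b=t/\Lambda(u)$, so $|b-\frac13|\le2\zeta/3$.
- Otherwise take $\pi=1/(3(1-u))$. Eq. S2 gives $\mathcal L(\frac13,t')$ with $t'=\Lambda(u)/3$, so $|t'-t|\le2\zeta/3$.

Both choices satisfy the bounds on $\pi$. Call the resulting network $\mathcal N_t$.

Its reference laws differ from $\mathcal L(\frac13,t)$ only for the smaller dataset, and only in two atoms of $(T,X,XF)$. The $\chi^2$-divergence per sample is at most $\frac12(3+6)(b-\frac13)^2$ in the first case, and at most $0.51\cdot6\,(t'-t)^2$ in the second. Both are at most $2\zeta^2$. Since $\mathrm{KL}\le\chi^2$, data processing and Pinsker's inequality bound the total variation distance between the full reference datasets by
$$\zeta\sqrt{\min(N_e,N_o)}\le\tfrac12.$$
Passing to the actual networks adds at most $\bar N(\beta+2\xi)\le0.001$.

The channel of $Y$ has $c(1)-c(0)\ge0.96$. By Eqs. S1 and S2, when the channels are equal, the values of $\psi$ in $\mathcal N_t$ and in a confounded network with the same $t$ differ by at least
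$$0.96\,(0.096-2\zeta/3)-0.001>0.08.\tag{S3}$$

**Coupling.** In one experiment, draw $\theta$ uniformly from $I$ and use the confounded network. In another, draw $t$ uniformly from $I$ and use $\mathcal N_t$. Give both experiments the same channels and the same tables for $H$ and $X$.

Given these, $\theta+0.4(q-\frac34)$ is uniform on a translate of $I$ by at most $0.002$. Since $I$ has length $1/9$, we can couple it to equal $t$ except with probability $0.018$. The datasets can therefore be coupled to coincide, with Eq. S3 in force, with probability at least $1-0.018-0.501>0.48$.

On this event, a method with shared internal randomness gives the same output in both experiments. Either it returns NaN although an sABS exists, or it errs in one of the two experiments. For a reliable method these three events have total probability at most $0.3$, a contradiction. ∎

### C.3 Proof of Theorem 2

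Let $R=\{1,\dots,d\}$, $A_i=\{W_i\}$ and $p_i=2^{i-2}/(2^d-1)$, and let $\mathcal Z$ contain all subsets. The values $u(\mathbf Z)$ form an evenly spaced grid of $2^d$ points in $[0,\frac12]$. This is a $(1,\zeta)$-design with $\zeta=1/(4(2^d-1))\le1/60$, and $1/(4\zeta^2)\ge4^d$. Apply Lemma 2 with $\bar N=N_e+N_o$ and $\sigma$ small enough. ∎

### C.4 Proof of Theorem 3

**The design.** For $\ell\ge1$, take the radices
$$Q_{2i+1}=Q_{2i+2}=2^{2^i},\qquad i=0,\dots,\ell-1.$$
Their product is $M=2^n$, where $n=2^{\ell+1}-2$. For $1\le j\le2\ell$ and $1\le a<Q_j$, create a type $(j,a)$ of mass $a/(4Q_1\cdots Q_j)$.

The radices preceding the two levels with radix $Q$ have product $Q^2/4$. So these two levels have total mass
$$\frac{Q-1}{2Q^2}+\frac{Q-1}{2Q^3}<\frac1{2Q}.$$
Since $\sum_i2^{-2^i}<1$, the masses sum to less than $1/2$. Give the remainder to one extra type. Then $|R|=1+\sum_j(Q_j-1)\le M$.

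Assign to each level $j$ its own block of $64n$ covariates. Within it, choose sets $B_{j,0},\dots,B_{j,Q_j-1}$ with
$$|B_{j,a}\setminus B_{j,a'}|\ge8n\qquad(a\ne a').$$
Such sets exist. For uniformly random sets, each difference has size $\mathrm{Bin}(64n,\frac14)$. By Hoeffding's inequality it is too small with probability at most $e^{-2n}$, and there are fewer than $4^n$ ordered pairs.

Type $(j,a)$ has support $B_{j,a}$. The extra type has one further block as its support. For each digit string $(a_1,\dots,a_{2\ell})$ with $0\le a_j<Q_j$, put the set
$$\mathbf Z=\mathbf O\setminus\bigcup_jB_{j,a_j}$$
in $\mathcal Z$. It misses exactly the types $(j,a_j)$ with $a_j\ne0$, and it meets every other support in at least $8n$ covariates. Moreover,
$$u(\mathbf Z)=\frac12-\frac14\sum_j\frac{a_j}{Q_1\cdots Q_j},$$
and the sum runs through $0,1/M,\dots,(M-1)/M$. This is an $(8n,1/(4M))$-design on $64n(2\ell+1)=\Theta(n\log n)$ covariates.

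Given $d$, take the largest $\ell$ that fits, and place the spare covariates in no support. Then $n=\Theta(d/\log d)$.

**Part (a).** Apply Lemma 2 with $\sigma=\eta$ and $\bar N=M^{10}$. The networks are fully smoothed. Since $4\sqrt\eta<1/3$, we have $\beta\le2^n3^{-8n}\le M^{-11}$, so the hypotheses hold for large $d$. In the construction, also take $\xi\le\delta\eta/(4000M)$.

**Parts (b) and (c).** Consider a member with sABS $\mathbf Z$. In both datasets, the probability of $Y=1$ given $X=1$ and $\mathbf Z$ is within $\xi$ of
$$c(0)+(c(1)-c(0))\,\pi\,(1-\phi_{\mathbf Z}).$$
This holds because Lemma 1 applies to each input separately, and seed 2 is independent of $(X,S,\mathbf Z)$. So the binary candidate $\phi_{\mathbf Z}$ has $|\Delta|\le2\xi\le\varepsilon/2$. Apply Theorem 1 with $K=2$, using all $M$ flags for (b) and the single flag $\phi_{\mathbf Z}$ for (c).

**Part (d).** Take the confounded network with $\theta$ at the midpoint of $I$. For all table values, the $t$ of Eq. S1 lies in $I$. Give $\mathcal N_t$ the same channels and the same tables for $H$ and $X$. Each observed law then differs by at most $2\zeta/3+\beta+2\xi\le1/M$ in total variation, and Eq. S3 holds. ∎

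## D Proof of Theorem 4

Let $\lambda=\omega\sqrt d=1/(16\sqrt d)$. For a small constant $c\le1/3$, set $\gamma_0=c\lambda$ and $\epsilon=\lambda2^{-d}/c^2$. Draw $A$ uniformly, and put $t=\sum_{i\notin A}b_i$.

The law of $(\mathbf O,X)$ and the risk of the untreated do not depend on $(A,a,b,\gamma)$. By Eq. 2, the risk of the treated given $\mathbf O$ is $\frac12+\sum_ib_iW_i$ plus the intercept
$$a+t/3\ \text{ in the trial},\qquad a-t/3+\gamma\ \text{ in the target}.\tag{S4}$$
Also $\psi=\frac12+a+(\sum_ib_i-t)/3$.

**Step 1: The law of $t$ is nearly invariant under small shifts.** Let $J\sim\mathrm{Unif}[-\epsilon,\epsilon]$ be independent, and let $f_b$ be the density of $t+J$ given $b$. Fix $0\le x\le3\gamma_0$. Then
$$E_b\|f_b-f_b(\cdot+x)\|_2^2=2\big(G(0)-G(x)\big),$$
where $G$ is the density of the difference of two copies of $t+J$ that share $b$ and are otherwise independent.

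The two sets $A$ differ in $k\sim\mathrm{Bin}(d,\frac12)$ places. Given $k$, the difference is a sum of $k$ independent $\mathrm{Unif}[-\omega,\omega]$ variables and two independent $\mathrm{Unif}[-\epsilon,\epsilon]$ variables. Call its density $G_k$. There are three cases:

- The case $k=0$ has probability $2^{-d}$, and $G_0(0)=1/(2\epsilon)$.
- The case $1\le k<d/4$ has probability at most $e^{-d/8}$, and $G_k(0)\le1/(2\omega)$.
- For $k\ge d/4\ge4$, we have $|\sin y/y|^k\le(1+y^2/3)^{-k/2}\le(1+ky^2/12)^{-2}$. Fourier inversion and $1-\cos z\le z^2/2$ give
$$G_k(0)-G_k(x)\le\frac{x^2}{4\pi}\int_{\mathbb R}\frac{y^2\,dy}{(1+k\omega^2y^2/12)^2}=O(x^2/\lambda^3).$$

Hence $\lambda\,E_b\|f_b-f_b(\cdot+x)\|_2^2\le O(c^2)+\sqrt d\,e^{-d/8}$.

We have $\mathrm{Var}(t\mid b)\le\lambda^2/4$, and $x,\epsilon\le\lambda$ for large $d$. By Chebyshev's inequality, both densities put mass at least $0.99$ within $7\lambda$ of $E[t\mid b]$. Cauchy–Schwarz on this interval gives
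$$E_b\,\mathrm{TV}\big(f_b,f_b(\cdot+x)\big)\le0.01+O(c)+o(1).$$
Fix $c$ so that this is at most $0.1$ for large $d$, uniformly in $x$.

**Step 2: Coupling.** Compare a confounded experiment $(A,a,\gamma)$ with an unconfounded experiment $(A',a')$, using the same $b$. By Step 1 with $x=3\gamma/2$, we can couple $A$ and $A'$ so that, with probability at least $0.9$,
$$t'=t-3\gamma/2+e\quad\text{with}\quad|e|\le2\epsilon.$$
Next, couple $a$ and $a'$ so that $a'=a+\gamma/2\pm e/3$. This fails with probability at most $4(\gamma_0+\epsilon)$, which is below $0.1$ for large $d$.

By Eq. S4, we can choose the sign so that the intercepts for the larger dataset coincide. The intercepts for the smaller dataset then differ by at most $4\epsilon/3$. For large $d$, all risks lie in $[\frac18,\frac78]$, so the Kullback–Leibler divergence per sample is at most $17\epsilon^2$. By Pinsker's inequality, the datasets are within total variation
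$$3\epsilon\sqrt{\min(N_e,N_o)}\le\frac{3\sqrt{c_2}}{16c^2},$$
which is at most $0.2$ for small $c_2$.

Thus, with probability at least $0.6$, the datasets coincide while $\psi'-\psi\ge\gamma_0-4\epsilon/3>2\gamma_0/3$. On this event the method returns NaN although an sABS exists, or errs in one of the two experiments. Reliability bounds the total probability of these events by $0.3$, a contradiction. The theorem follows with $c_1=c/16$. ∎
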